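\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Sol}{\mathit{Sol}}
\newcommand{\var}{\mathit{var}}
\newcommand{\Upd}{\mbox{\sc Update}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}[1]{\mathrm{#1}\,}

\begin{document}

\title{A Complexity Dichotomy for CTL and $\mu$-Calculus Model Update\\ with Shared Modifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model update is the task of modifying a Kripke model so that it meets a temporal specification. We determine for which specifications this can be done efficiently, in the setting where the permitted modifications are controlled by finite-domain parameters and one parameter may affect many states and transitions. Fix any formula of the modal $\mu$-calculus, which includes CTL, LTL and CTL$^*$, and any finite policy describing how parameters act on labels and transitions. We prove that the update problem is solvable in polynomial time if its solutions are closed under an idempotent cyclic operation, and is NP-complete otherwise. For a fixed policy, this condition can be tested in time exponential in the formula. When it holds, an update that changes an inclusion-minimal set of parameters can be found in polynomial time. We also show that finding an update of minimum cost is always either polynomial or NP-hard. The hardness results use the sharing of parameters, while the algorithms apply with or without it. The main step is a local-to-global theorem for regular sets of infinite trees, which reduces fixpoint conditions of any alternation depth to constraint satisfaction over a fixed finite domain.
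\end{abstract}

\section{Introduction}

A model checker tells a designer that a system violates its specification. A model updater should go on to propose a correction. For a fixed specification, the first task takes time polynomial in the size of the Kripke model. The second is a search among exponentially many modified models, and its difficulty depends both on the specification and on the modifications that are allowed. A basic question about automatic system modification is therefore which of these searches can be carried out in polynomial time.

\subsection{Motivation}

Buccafurri, Eiter, Gottlob, and Leone (1999) formalized repair as a choice from a given set of admissible changes to the transitions of a model. Zhang and Ding (2008) developed a general theory of CTL model update, with five primitive operations on transitions, labels and states, and an ordering that expresses minimal change. They showed that recognizing a minimal update is co-NP-complete when the formula is part of the input. They then looked for tractable cases, and gave a sufficient condition for formulas without nested temporal operators.

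Other results locate individual points on either side of the boundary. Repair of CTL models by deletion is NP-complete (Attie, Dak Al Bab, \& Sakr, 2018), as is memoryless program repair (Jobstmann, Griesmayer, \& Bloem, 2005). One leads-to property can be added to a UNITY program in polynomial time, whereas adding two is NP-complete (Bonakdarpour, Ebnenasir, \& Kulkarni, 2009). These results do not say where an arbitrary specification falls.

We give a complete answer for updates with \emph{shared} modifications. A Kripke model is usually generated from a program, and editing one line of the program changes many labels or transitions at once. We accordingly describe the permitted modifications by parameters, each of which may occur in many places. Such parametrized models are standard in the verification of product lines and in model sketching (Classen et al., 2013; Dimovski, 2021).

The natural tool is the dichotomy theorem for constraint satisfaction problems (CSPs) of Bulatov (2017) and Zhuk (2020). That theorem, however, concerns explicitly listed relations. Bulatov, Gong, Khoussainov, and Wang (2026) study constraints given by automata on finite words, and obtain a dichotomy over the Boolean domain and several tractable classes over larger domains. A temporal specification is a constraint on an infinite tree, in which a parameter may occur infinitely often. Deciding whether this single constraint is satisfiable is already the whole update problem. The usual encoding by local constraints does not help, for two reasons. Least fixpoints require ranks, whose domain grows with the model. Moreover, a tractable formula can have an NP-complete subformula (Section~7.2).

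\subsection{Contributions of This Paper}

Our results hold for every fixed $\mu$-calculus formula and every fixed finite policy, with shared parameters allowed in the input.

\begin{enumerate}
\item We prove that the update problem is in P or is NP-complete, and we characterize the tractable case by the existence of an idempotent cyclic polymorphism (Theorem~\ref{main}). There is no restriction on the nesting of temporal operators or on the size of the fixed parameter domain.

\item We prove a local-to-global theorem for regular sets of infinite trees that are closed under such an operation (Theorem~\ref{global}). From it we derive one algorithm for all tractable cases (Theorem~\ref{alg}).

\item We show that the criterion is decidable. For a fixed policy it is in EXPTIME, and for one simple policy it is EXPTIME-complete already for CTL (Theorem~\ref{meta}).

\item We show that inclusion-minimal updates can be computed in polynomial time in all tractable cases, and that minimum-cost update is always polynomial or NP-hard (Theorems~\ref{adm} and~\ref{cost}).
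\end{enumerate}

We use the Bulatov--Zhuk theorem as a black box. The alternation between absorbing subalgebras and congruence classes in Section~4.4 follows the strategy of Zhuk (2020) and rests on the absorption theory of Barto and Kozik (2012). The new ingredients are the use of nested \emph{boxes} of infinite trees as values of CSP variables, and a telescoping argument (Lemma~\ref{tele}) that joins these boxes across the cycles of the model.

Section~2 collects the results that we cite. Section~3 defines the problem and states the dichotomy. Section~4 proves the local-to-global theorem. Section~5 treats hardness and the decidability of the criterion, and Section~6 gives the algorithm. Section~7 works out two examples, Section~8 deals with minimal change, and Section~9 concludes.

\section{Preliminaries}

\subsection{Temporal Logics and Tree Automata}

A Kripke model $M=(S,R,L)$ comes with a nonempty set of initial states, and $M\models\phi$ means that $\phi$ holds at all of them. Specifications are closed formulas of the modal $\mu$-calculus (Kozen, 1983). They are built from atoms, Boolean connectives, the modalities $\Diamond$ (EX) and $\Box$ (AX), and least and greatest fixpoints.

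We do not require $R$ to be total, and path quantifiers range over maximal paths. Freedom from deadlock is expressed by $\op{AG}\op{EX}\top$ and may be added to any specification. CTL has a linear translation into the $\mu$-calculus, and CTL$^*$ and LTL can also be translated. The $\mu$-calculus is invariant under bisimulation and is expressible in monadic second-order logic (MSO). It has the finite model property, and its satisfiability problem is in EXPTIME (Emerson \& Jutla, 1999). Satisfiability of CTL over total models is EXPTIME-hard (Emerson, 1990).

Let $T=\{0,1\}^*$ be the infinite binary tree, ordered by the prefix relation $\le$. We use the following standard facts (Rabin, 1969; Thomas, 1997).

\begin{itemize}
\item[(T1)] The MSO-definable sets of finitely labeled binary trees are exactly those accepted by nondeterministic parity tree automata. Every nonempty such set contains a tree with finitely many distinct subtrees.
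\item[(T2)] For a fixed MSO sentence, one can decide in polynomial time whether it holds in the binary tree obtained by unwinding a given finite labeled graph. This amounts to solving a parity game with a fixed number of priorities.
\end{itemize}

\subsection{Algebras and Constraint Satisfaction}

Let $D$ be a finite set with $|D|\ge2$, and let $p$ be the least prime greater than $|D|$. A $p$-ary operation $f$ is \emph{idempotent} if $f(a,\dots,a)=a$, and \emph{cyclic} if $f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$. In this paper an \emph{algebra} is a nonempty set with one idempotent cyclic $p$-ary operation, always written $f$. Operations act on tuples coordinatewise, and we put $f[Z_1,\dots,Z_p]=\{f(t_1,\dots,t_p)\mid t_i\in Z_i\}$.

A subalgebra of a product is \emph{subdirect} if it projects onto every factor. An algebra is \emph{simple} if it has exactly two congruences. An algebra $A$ is \emph{abelian} if the diagonal is a class of some congruence of $A\times A$. Products of abelian algebras are abelian.

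A subalgebra $B$ \emph{absorbs} $A$ if some term operation $g$ of $A$ takes a value in $B$ whenever at most one of its arguments is outside $B$. An algebra is \emph{absorption-free} if no proper subalgebra absorbs it. We recall some elementary facts (Barto \& Kozik, 2012). Absorption passes to images and preimages under surjective homomorphisms, so quotients of absorption-free algebras are absorption-free. The composition $g(h(\cdots),\dots,h(\cdots))$ on disjoint variables shows that absorption is transitive, and that finitely many absorptions have a common witnessing term. Hence every finite algebra has an absorbing subalgebra that is absorption-free. Finally, if $A$ and $B$ are absorption-free, then so is $A\times B$: an absorbing subalgebra projects onto $A$, and its intersection with each $\{a\}\times B$ absorbs $\{a\}\times B$.

For a finite set $\Gamma$ of relations on a finite set, $\mathrm{CSP}(\Gamma)$ asks whether a given conjunction of constraints from $\Gamma$ is satisfiable. We need four deeper results.

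\begin{itemize}
\item[(A1)] Let $A$ and $B$ be finite absorption-free algebras. A subdirect subalgebra of $A\times B$ that is connected as a bipartite graph equals $A\times B$ (Barto \& Kozik, 2012).
\item[(A2)] A finite abelian algebra carries an abelian group structure for which $a-b+c$ is a term operation (Hobby \& McKenzie, 1988; Barto, Kozik, \& Stanovsk\'y, 2015).
\item[(A3)] If $\Gamma$ consists of subalgebras of powers of one finite algebra, then $\mathrm{CSP}(\Gamma)$ is in P (Bulatov, 2017; Zhuk, 2020).
\item[(A4)] Let $\Gamma$ be a finite set of relations on $D$ that contains all one-element unary relations. If no idempotent cyclic $p$-ary operation preserves $\Gamma$, then $\mathrm{CSP}(\Gamma)$ is NP-complete (Bulatov, Jeavons, \& Krokhin, 2005; Barto \& Kozik, 2012).
\end{itemize}

\section{Model Update with Shared Modifications}

\subsection{Policies and Sketches}

A policy says which kinds of modification are available. A sketch says where they may be applied in a particular system.

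\begin{definition}
{\bf (Policy)} A \emph{policy} $\Pi$ consists of a finite domain $D$ with $|D|\ge 2$, an arity $r\ge1$, a finite set $P$ of \emph{editable} atoms, a nonempty set of \emph{label functions} $\lambda:D^r\to2^P$, and a set of \emph{guards} $\gamma:D^r\to\{0,1\}$ that contains the constant $1$.
\end{definition}

\begin{definition}
{\bf (Sketch)} A \emph{sketch} $K$ over $\Pi$ has a finite set $X$ of parameters, a finite set $S$ of states, and a nonempty set of initial states. Each state $s$ has a set $L_0(s)$ of non-editable atoms and an expression $\lambda_s(z_1,\dots,z_r)$. There is also a finite list of guarded transitions $(s,\gamma(z_1,\dots,z_r),s')$. The functions $\lambda_s$ and $\gamma$ come from $\Pi$, and all arguments come from $X\cup D$.

A valuation $\sigma:X\to D$ yields a Kripke model $K^\sigma$. In it, $s$ is labeled by $L_0(s)$ together with the value of its expression, and the transitions are those whose guards evaluate to $1$. The set of \emph{solutions} is $\Sol_\phi(K)=\{\sigma\in D^X\mid K^\sigma\models\phi\}$.
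\end{definition}

The faulty system is $K^{\sigma_0}$ for some valuation $\sigma_0$, and the other valuations are its permitted modifications. Guards express the operations PU1 and PU2 of Zhang and Ding (2008), which add and remove a transition. Label functions express PU3, which relabels a state. States that may be added (PU4) are supplied as spare states, unreachable under $\sigma_0$, and a state is removed (PU5) by making it unreachable. If no parameter occurs twice, these choices are independent. In general, they may be tied together.

\subsection{The Tractability Criterion}

For fixed $\phi$ and $\Pi$, the problem $\Upd(\phi,\Pi)$ asks whether a given sketch over $\Pi$ has a solution.

\begin{definition}
{\bf (Polymorphism)} An operation on $D$ is a \emph{polymorphism} of $(\phi,\Pi)$ if it preserves $\Sol_\phi(K)$ for every sketch $K$ over $\Pi$.
\end{definition}

Thus a polymorphism is a rule for merging several correct updates, one parameter at a time, into another correct update.

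\begin{theorem}\label{main}
Let $\phi$ be a $\mu$-calculus formula and $\Pi$ a policy with domain $D$, and let $p$ be the least prime greater than $|D|$. If $(\phi,\Pi)$ has an idempotent cyclic polymorphism of arity $p$, then $\Upd(\phi,\Pi)$ is in P, and a solution can be computed in polynomial time when one exists. Otherwise $\Upd(\phi,\Pi)$ is NP-complete.
\end{theorem}

The two halves are proved as Theorems~\ref{alg} and~\ref{hard}. For $D=\{0,1\}$ there are only four operations to try: ternary conjunction, disjunction, majority, and sum modulo $2$.

\section{Semantic Properties}

Throughout this section $\phi$ and $\Pi$ are fixed, and $f$ is an idempotent cyclic $p$-ary polymorphism. Our aim is to show that a sketch has a solution as soon as certain conditions of bounded arity are consistent.

\subsection{Unwinding a Sketch}

In this section and in Section~6 we count the constants among the parameters. A constant $d$ is a parameter whose only possible value is $d$.

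A \emph{frame} is a finite graph with vertex set $V$ in which each vertex $v$ has two successors $v{\cdot}0$ and $v{\cdot}1$, a letter $\ell(v)$ from a fixed finite alphabet, and a parameter $\var(v)$. It has a root $v_0$, which is not a successor of any vertex and from which all vertices are reachable. Following successors from $v_0$ gives a map $\pi:T\to V$. We say that a node $x$ lies \emph{over} $\pi(x)$, and we put $z(x)=\var(\pi(x))$.

A \emph{labeling} is any map $t:T\to D$. A valuation $\sigma$ gives the labeling $t_\sigma(x)=\sigma(z(x))$. A general labeling may assign different values to different occurrences of a parameter.

\begin{lemma}\label{unwind}
There is an MSO sentence $\zeta$, depending only on $\phi$ and $\Pi$, with the following property. From a sketch $K$ one can compute a frame in polynomial time such that, for the set $Z_\varepsilon$ of labelings $t$ with $(\ell\circ\pi,t)\models\zeta$:
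\begin{enumerate}
\item $\sigma\in\Sol_\phi(K)$ if and only if $t_\sigma\in Z_\varepsilon$;
\item $Z_\varepsilon$ is closed under $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Ignore the non-editable atoms that do not occur in $\phi$. For each state $s$, make a chain of vertices linked by $0$-successors. It starts with a \emph{state vertex} carrying the letter $(L_0(s),\lambda_s)$, followed by $r$ \emph{argument vertices}. For each guarded transition leaving $s$, the chain continues with a vertex carrying its guard function, followed by $r$ argument vertices. The $1$-successor of this guard vertex is the state vertex of the target. The root starts one more chain, which has a vertex for each initial state, with the corresponding state vertex as its $1$-successor. All remaining successors are a sink. Letters also record the kind of each vertex. The map $\var$ gives the appropriate argument at an argument vertex and a fixed constant elsewhere. Discard unreachable vertices.

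A labeling $t$ now describes a forest-shaped Kripke model. Its states are the nodes over state vertices, and its labels and guards are evaluated on the values of $t$ at the argument nodes. This model is MSO-definable in $(\ell\circ\pi,t)$, uniformly in $K$. Let $\zeta$ say that it satisfies $\phi$. For $t=t_\sigma$ the model is bisimilar to $K^\sigma$, which proves (1).

Suppose that $t_1,\dots,t_p\in Z_\varepsilon$ and $f(t_1,\dots,t_p)\notin Z_\varepsilon$. The trees $(\pi,t_1,\dots,t_p)$ with this property form an MSO-definable set. By (T1), we may take one with finitely many distinct subtrees. Identify state nodes that have equal subtrees, and give every argument position of the resulting finite sketch $K'$ its own parameter. Each $t_i$ induces a valuation $\sigma_i$ such that $K'^{\sigma_i}$ is bisimilar to the model described by $t_i$. The same relation holds between $f(\sigma_1,\dots,\sigma_p)$ and $f(t_1,\dots,t_p)$. So $f$ does not preserve $\Sol_\phi(K')$, a contradiction.
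\end{proof}

For the rest of the section we fix the frame and assume $Z_\varepsilon\ne\emptyset$.

\subsection{Boxes}

Let $w\in V$. Cutting the edge above every non-root node over $w$ divides $T$ into \emph{$w$-pieces}, which may be infinite. The piece containing the root is \emph{initial}, and the others are \emph{repeated}. Every repeated piece has the form $xU_w$, where its top node $x$ lies over $w$ and $U_w\subseteq T$ does not depend on $x$. We identify all repeated pieces with $U_w$. This identification respects $\pi$. For $w=v_0$ there are no repeated pieces.

\begin{definition}
{\bf (Box)} Let $Y_0$ be a set of labelings of the initial $w$-piece, and let $Y\subseteq D^{U_w}$. Consider all labelings that restrict to a member of $Y_0$ on the initial piece and to a member of $Y$ on each repeated piece. A nonempty set of this form is a \emph{$w$-box}.
\end{definition}

In a box the pieces can be chosen independently. It follows that nonempty intersections of $w$-boxes are $w$-boxes, and that $f[H_1,\dots,H_p]$ is a $w$-box whenever all $H_i$ are. For a family $B$ of nonempty \emph{lists} $B_z\subseteq D$, one for each parameter, put
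\[
[B]=\{t\mid t(x)\in B_{z(x)}\text{ for all }x\in T\}.
\]
This is a $w$-box for every $w$. In particular, so is $\{t_\sigma\}$.

We next show that boundedly many boxes suffice to cover all boxes inside a regular set, and that the construction can be iterated. The idea is a tree analogue of the factorizations of Conway (1971), and the proof uses the standard technique of run profiles. For a word $u=w_1\cdots w_j\in V^j$, an MSO sentence with $j$ additional unary predicates \emph{defines over $u$} the set of labelings $t$ for which it holds in $(\ell\circ\pi,t,\pi^{-1}(w_1),\dots,\pi^{-1}(w_j))$.

\begin{lemma}\label{boxes}
There are finite sets of sentences $\Phi_0=\{\zeta\},\Phi_1,\Phi_2,\dots$, depending only on $\phi$ and $\Pi$, with the following properties. Let $\cZ_u$ be the family of nonempty $f$-closed sets defined over $u$ by sentences of $\Phi_{|u|}$. Then for all $u\in V^*$ and $w\in V$:
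\begin{enumerate}
\item The family $\cZ_{uw}$ consists of $w$-boxes, contains $D^T$, and is closed under nonempty intersections. Hence each nonempty $H\subseteq D^T$ lies in a least member $\langle H\rangle_{uw}$ of $\cZ_{uw}$.
\item If $H$ is a $w$-box and $H\subseteq Z\in\cZ_u$, then $\langle H\rangle_{uw}\subseteq Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\Phi_j$, take a parity tree automaton that has, for each sentence of $\Phi_j$, a state from which it accepts exactly the trees violating that sentence. A branch is accepting if the largest priority occurring infinitely often on it is even.

Let $|u|=j$. An \emph{exit} of a $w$-piece is a node outside the piece whose parent is inside. A \emph{run on a labeled piece} assigns states to the piece and its exits, obeys the transition relation at the nodes of the piece, and is accepting on all infinite branches that stay in the piece. The \emph{profile} of the run consists of its state at the top and the set of all pairs $(q,c)$ arising from exits, where $q$ is the state at the exit and $c$ is the largest priority on the path from the top to that exit. The \emph{type} of a labeled piece is the set of profiles of all its runs. The number of possible types depends only on the automaton.

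For sets of types $\alpha$ and $\beta$, an MSO sentence using the additional predicate $\pi^{-1}(w)$ can say that the initial piece has its type in $\alpha$ and every repeated piece has its type in $\beta$. Let $\Phi_{j+1}$ consist of these sentences. The nonempty sets they define are $w$-boxes, which we call \emph{saturated}. Property (1) is immediate. For a $w$-box $H$, let $H^+$ be the saturated box obtained by taking for $\alpha$ and $\beta$ the types of the initial and repeated pieces of members of $H$. Then $H\subseteq H^+$.

We claim that $H\subseteq Z\in\cZ_u$ implies $H^+\subseteq Z$. Suppose that $t'\in H^+\setminus Z$, and let $\rho'$ be an accepting run on $t'$ from the state for the complement of $Z$. We build $t\in H$ and a run $\rho$ on $t$, piece by piece from the root. The top $x$ of each piece will be matched with the top $x'$ of a piece such that $\rho(x)=\rho'(x')$. The root is matched with itself, and other tops are matched with non-root tops.

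Given $x$ and $x'$, label the piece at $x$ in a way allowed by $H$ that has the same type as the piece of $t'$ at $x'$. Choose a run on it with the profile that $\rho'$ has on the piece at $x'$. Match each exit with an exit of the piece at $x'$ that gives the same pair $(q,c)$.

A branch that eventually stays in one piece is accepting under $\rho$. Any other branch passes through infinitely many tops. Their matches lie along one branch of $\rho'$, with the same largest priorities between consecutive tops, so this branch is accepting too. Hence $t\in H\setminus Z$, a contradiction. This proves the claim.

For (2), the claim allows us to choose a maximal saturated box $H'$ with $H\subseteq H'\subseteq Z$. The box $f[H',\dots,H']$ contains $H'$ by idempotence, and lies in $Z$ because $Z$ is $f$-closed. By the claim and maximality, $f[H',\dots,H']^+=H'$. So $H'$ is $f$-closed, and $\langle H\rangle_{uw}\subseteq H'\subseteq Z$.
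\end{proof}

The family $\cZ_\varepsilon=\{Z_\varepsilon\}$ is a one-element algebra. For $u\ne\varepsilon$ we make $\cZ_u$ an algebra by putting
\[
f(Z_1,\dots,Z_p)=\langle f[Z_1,\dots,Z_p]\rangle_u .
\]
This operation is idempotent and cyclic. The size of $\cZ_u$ is at most $|\Phi_{|u|}|$, however large the sketch is.

\subsection{Absorption-Free Algebras}

The following three lemmas are variants of facts from the algebraic theory of CSPs (compare Zhuk, 2020). We derive the forms we need from (A1). All algebras in this subsection are finite.

\begin{lemma}\label{two}
Let $A$ and $Q$ be absorption-free, with $Q$ simple. A subdirect subalgebra $R$ of $A\times Q$ is either $A\times Q$ or the graph of a homomorphism $A\to Q$.
\end{lemma}

\begin{proof}
Lying in the same connected component of $R$ is a congruence on $Q$. If it is equality, then $R$ is the graph of a map. Otherwise $R$ is connected and (A1) applies.
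\end{proof}

\begin{lemma}\label{circuits}
Let $R$ be a subdirect subalgebra of $Q_1\times\dots\times Q_n$, where each $Q_i$ is absorption-free and is simple or has one element. Let $\tau$ be a tuple of the product. Suppose that $\tau$ agrees with some member of $R$ on each set of at most two coordinates, and with some member of $R$ on the set of all $i$ for which $Q_i$ is abelian. Then $\tau\in R$.
\end{lemma}

\begin{proof}
Discard the one-element factors. Call a set of coordinates \emph{free} if $R$ projects onto the full product over it. Choose a maximal free set $I$, and choose $\rho\in R$ agreeing with $\tau$ on $I$. For $j\notin I$, let $C$ be a minimal non-free subset of $I\cup\{j\}$. It contains $j$, and all its proper subsets are free. By Lemma~\ref{two}, each coordinate in $C$ is determined, in $R$, by the other coordinates in $C$.

Suppose that $|C|\ge3$. Take distinct $i,i',i''\in C$ and fix the values of the other coordinates in $C$. By idempotence we obtain a homomorphism $h:Q_i\times Q_{i'}\to Q_{i''}$ that is bijective in each argument. The preimage of a point under $h$ is the graph of an isomorphism $\iota:Q_i\to Q_{i'}$. The diagonal of $Q_i\times Q_i$ is then a class of the kernel of $(a,b)\mapsto h(a,\iota(b))$. So $Q_i$ is abelian for every $i\in C$.

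Whatever the size of $C$, the hypothesis now gives a member of $R$ agreeing with $\tau$ on $C$. It agrees with $\rho$ on $C\setminus\{j\}$, hence also at $j$. Thus $\tau_j=\rho_j$ for every $j$.
\end{proof}

For an algebra $B$, write $a\approx b$ if $a$ and $b$ have the same image in every simple quotient of $B$. This is a congruence. If $|B|>1$, its classes are proper subsets of $B$.

\begin{lemma}\label{radical}
Let $\cS$ be absorption-free, and let $\eta\mapsto\eta_z$ be finitely many surjective homomorphisms $\cS\to B_z$. For $\xi\in\cS$, the subalgebra $\cS'=\{\eta\in\cS\mid\eta_z\approx\xi_z\text{ for all }z\}$ maps onto the $\approx$-class of $\xi_z$ in each $B_z$.
\end{lemma}

\begin{proof}
List as $h_i:\cS\to Q_i$ the maps to all simple quotients of all the algebras $B_z$. Fix $z$ and $b\approx\xi_z$. Take a maximal set $I$ such that $\eta\mapsto(\eta_z,(h_i(\eta))_{i\in I})$ is onto $B_z\times\prod_{i\in I}Q_i$. Put $c=(h_i(\xi))_{i\in I}$, and choose $\eta$ that maps to $(b,c)$. It remains to show that $h_j(\eta)=h_j(\xi)$ for $j\notin I$.

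By maximality and Lemma~\ref{two}, $h_j$ factors through a homomorphism $g:B_z\times\prod_{i\in I}Q_i\to Q_j$. Apply Lemma~\ref{two} also to the image of $\cS$ in $(\prod_{i\in I}Q_i)\times Q_j$. If this image is a graph, we are done. If it is the full product, then $g(\cdot,c)$ is a homomorphism from $B_z$ onto the simple algebra $Q_j$. Since $b\approx\xi_z$, we get $h_j(\eta)=g(b,c)=g(\xi_z,c)=h_j(\xi)$.
\end{proof}

\subsection{From Local Consistency to a Solution}

We come to the central lemma. It combines labelings, each of which follows a valuation at one vertex of the frame, into a labeling that follows it everywhere modulo abelian quotients. The sets involved need not be topologically closed, so we cannot correct one node at a time and pass to a limit. Instead, we collect the infinitely many corrections into finitely many groups, each of which fits in a box.

\begin{lemma}\label{tele}
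For each parameter $z$, let $B_z$ be a subalgebra of $D$, let $h_z:B_z\to A_z$ be a homomorphism into a finite abelian algebra, and let $\sigma(z)\in B_z$. For $t\in[B]$ put $\bar t(x)=h_{z(x)}(t(x))$. Let $Z\subseteq[B]$ be $f$-closed, and for each $w\in V$ let $H_w\subseteq Z$ be an $f$-closed $w$-box. Suppose that for each $v\in V$ there is a labeling
\[
t_v\in H_v\cap H_{v\cdot0}\cap H_{v\cdot1}
\]
that equals $t_\sigma$ on the nodes over $v$. Then some $t\in Z$ satisfies $\bar t=\bar t_\sigma$.
\end{lemma}

\begin{proof}
Apply (A2) to $\prod_zA_z$. The kernel of each projection is preserved by $a-b+c$, so it is a congruence of the group. Hence all $A_z$ are abelian groups on which one and the same term computes $a-b+c$. It follows that $\bar Z=\{\bar t\mid t\in Z\}$ is a coset of a subgroup $E$ of $\prod_{x\in T}A_{z(x)}$. Likewise, for $w\ne v_0$, the restrictions of $\bar t$ to a repeated $w$-piece, for $t\in H_w$, form a coset $\bar Y_w$ of a group $E_w$. This coset is the same for all repeated pieces. We first observe:

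\begin{quote}
$(*)$ If $\Delta\in\prod_xA_{z(x)}$ vanishes on the initial $w$-piece and restricts to a member of $E_w$ on each repeated $w$-piece, then $\Delta\in E$.
\end{quote}
Indeed, take $t\in H_w$. On each repeated piece, $\bar t+\Delta$ lies in $\bar Y_w$. Choosing preimages piece by piece gives $t'\in H_w$ with $\bar t'=\bar t+\Delta$. Both $t$ and $t'$ lie in $Z$, so $\Delta\in E$.

For each $v$, choose a node $x_v$ over $v$. For nodes $x$ and $y=xy'$, with $v=\pi(x)$, define
\[
b(x,y)=\bar t_v(x_vy')\in A_{z(y)} .
\]
Thus $b(x,\cdot)$ is a copy, placed at $x$, of the subtree of $\bar t_v$ at $x_v$. We have $b(y,y)=\bar t_\sigma(y)$, and $b(x,y)=\bar t_{v_0}(y)$ when $x$ is the root. Write $x^-$ for the parent of $x$. For $w\ne v_0$, put
\[
\Delta_w(y)=\sum_{x\le y,\ \pi(x)=w}\bigl(b(x,y)-b(x^-,y)\bigr).
\]
When we add these sums over all $w$, the terms telescope along the path from the root to $y$. This gives
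\begin{equation}\label{sum}
\bar t_\sigma=\bar t_{v_0}+\sum_{w\ne v_0}\Delta_w .
\end{equation}

On the initial $w$-piece, the sum defining $\Delta_w$ is empty. On a repeated $w$-piece, it runs over the same finite set of nodes $x$ for all $y$ in the piece. Fix such an $x$, and let $v=\pi(x^-)$. On this piece, $b(x,\cdot)$ is a copy of a repeated $w$-piece of $\bar t_w$, and $b(x^-,\cdot)$ is a copy of a repeated $w$-piece of $\bar t_v$. We have $t_w\in H_w$, and also $t_v\in H_w$ because $w$ is a successor of $v$. So both copies lie in $\bar Y_w$, and their difference lies in $E_w$.

By $(*)$, each $\Delta_w$ lies in $E$. The sum in (\ref{sum}) is finite and $t_{v_0}\in Z$, so $\bar t_\sigma\in\bar Z$.
\end{proof}

We now define the local information used by the algorithm. Put $k=|D|-1$. A \emph{coordinate} is either a parameter, which has \emph{depth} $0$, or a word $u\in V^*$ of length at most $k$, which has depth $|u|$.

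\begin{definition}
{\bf (Certificate)} A \emph{certificate} $\xi$ assigns a value $\xi_z\in D$ to each parameter, with $\xi_d=d$ for constants. It also assigns a set $\xi_u\in\cZ_u$ to each word of length at most $k$, in such a way that $\xi_{uw}\subseteq\xi_u$. For a set $J$ of coordinates, $\xi(J)$ is the set of labelings $t$ such that $t\in\xi_u$ for each word $u\in J$, and $t(x)=\xi_{z(x)}$ whenever $z(x)\in J$.
\end{definition}

The certificates form a finite algebra under the coordinatewise operation. To see this, let $\xi=f(\xi^1,\dots,\xi^p)$. The set $f[\xi^1_{uw},\dots,\xi^p_{uw}]$ is a $w$-box contained in $\xi_u$, so $\xi_{uw}\subseteq\xi_u$ by Lemma~\ref{boxes}(2). The definitions also give
\begin{equation}\label{compat}
f[\xi^1(J),\dots,\xi^p(J)]\subseteq\xi(J).
\end{equation}
In particular, every set $\xi(J)$ is $f$-closed.

For an algebra $\cS$ of certificates, its \emph{lists} are the algebras $B_z=\{\xi_z\mid\xi\in\cS\}$, and we write $[\cS]$ for $[B]$.

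\begin{definition}
{\bf (Consistency)} An algebra $\cS$ of certificates is \emph{$(j,m)$-consistent} if $\xi(J)\cap[\cS]\ne\emptyset$ for every $\xi\in\cS$ and every set $J$ of at most $m$ coordinates of depth at most $j$.
\end{definition}

The next two lemmas shrink the lists at a bounded cost in consistency. Fix a term $g$, of arity $N$, that witnesses all absorptions between subalgebras of $(D,f)$. The first proof is the interpolation argument of Baker and Pixley (1975).

\begin{lemma}\label{absorb}
If $\cS$ is $(j,m+N)$-consistent and $\cS'$ absorbs $\cS$, then $\cS'$ is $(j,m)$-consistent.
\end{lemma}

\begin{proof}
Each list $B'_z$ of $\cS'$ absorbs the list $B_z$ of $\cS$, so $g$ witnesses this absorption. Let $\xi\in\cS'$, and let $J$ consist of at most $m$ coordinates of depth at most $j$. We show that for every set $U$ of parameters, some $t\in\xi(J)\cap[\cS]$ has $t(x)\in B'_{z(x)}$ whenever $z(x)\in U$.

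If $|U|\le N$, take any $t\in\xi(J\cup U)\cap[\cS]$. Otherwise choose distinct $z_1,\dots,z_N\in U$. By induction there is a labeling $t_i$ for each $U\setminus\{z_i\}$, and then $g(t_1,\dots,t_N)$ works for $U$. Taking $U$ to be the set of all parameters proves the lemma.
\end{proof}

\begin{lemma}\label{block}
Let $j<k$ and $m\ge1$. If $\cS$ is absorption-free and $(j+1,3m+1)$-consistent, then it has a $(j,m)$-consistent subalgebra $\cS'$ in which every list of size greater than one has become strictly smaller.
\end{lemma}

\begin{proof}
Let $B_z$ be the lists of $\cS$. Let $\cS'$ be any class of the congruence that relates $\xi$ and $\eta$ when $\xi_z\approx\eta_z$ for all parameters $z$. By Lemma~\ref{radical}, each list of $\cS'$ is a whole $\approx$-class of $B_z$. So the lists shrink as required. Now fix $\xi\in\cS'$ and a set $J$ of at most $m$ coordinates of depth at most $j$. Put $Z=\xi(J)\cap[\cS]$. We must find $t\in Z$ with $t(x)\approx\xi_{z(x)}$ for all $x$.

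\emph{Abelian quotients.} For $w\in V$, obtain $Jw$ from $J$ by replacing each word $u$ by $uw$ and keeping the parameters. The set $H_w=\xi(Jw)\cap[\cS]$ is nonempty by consistency, so it is an $f$-closed $w$-box. It lies in $Z$ because $\xi_{uw}\subseteq\xi_u$. For a vertex $v$ with successors $w$ and $w'$, the set $Jv\cup Jw\cup Jw'\cup\{\var(v)\}$ has at most $3m+1$ coordinates, all of depth at most $j+1$. Consistency therefore supplies the labelings $t_v$ required in Lemma~\ref{tele}, for $\sigma(z)=\xi_z$.

Apply that lemma with $A_z$ the product of the abelian simple quotients of $B_z$. We obtain $t^*\in Z$ such that, for every $x$, the elements $t^*(x)$ and $\xi_{z(x)}$ agree in all abelian simple quotients.

\emph{All simple quotients.} By (\ref{compat}), the pairs $(\eta,t)$ with $\eta\in\cS$ and $t\in\eta(J)\cap[\cS]$ form a subalgebra of $\cS\times D^T$. For each $\eta\in\cS$ and all parameters $z,z'$, choose such a pair with $t\in\eta(J\cup\{z,z'\})$. This is possible since $m+2\le3m+1$. Let $\Lambda$ be the subalgebra generated by these finitely many pairs and $(\xi,t^*)$.

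Call two nodes equivalent if they have the same parameter and every generating labeling gives them the same value. There are finitely many classes, and every labeling occurring in $\Lambda$ is constant on each class. Let $F$ be a set of representatives.

Let $x\in F$, and let $B_{z(x)}/\theta$ be a simple quotient. The pairs $(\eta,t(x)/\theta)$ with $(\eta,t)\in\Lambda$ form a subalgebra of $\cS\times B_{z(x)}/\theta$. It is subdirect, since it contains every pair $(\eta,\eta_{z(x)}/\theta)$. By Lemma~\ref{two}, the set
\[
Q_{x,\theta}=\{t(x)/\theta\mid(\xi,t)\in\Lambda\}
\]
is either all of $B_{z(x)}/\theta$ or has the single element $\xi_{z(x)}/\theta$.

The tuples $(t(x)/\theta)_{x,\theta}$ with $(\xi,t)\in\Lambda$ form a subdirect subalgebra $R$ of $\prod_{x,\theta}Q_{x,\theta}$. Let $\tau=(\xi_{z(x)}/\theta)_{x,\theta}$. On any two coordinates, $\tau$ agrees with the image of one of the generators. On the abelian coordinates, it agrees with the image of $t^*$. Lemma~\ref{circuits} gives $\tau\in R$. A pair $(\xi,t)\in\Lambda$ with image $\tau$ provides the required $t$.
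\end{proof}

Put $m_0=1$ and $m_{j+1}=3m_j+1+N$. These numbers depend only on $(D,f)$.

\begin{theorem}\label{global}
Every $(k,m_k)$-consistent algebra of certificates contains a certificate $\xi$ such that $z\mapsto\xi_z$ is a solution of the sketch.
\end{theorem}

\begin{proof}
We construct, for $j=k,k-1,\dots,0$, a $(j,m_j)$-consistent subalgebra whose lists have size at most $j+1$. For $j=k$, take the given algebra. To pass from $j+1$ to $j$, first choose an absorbing subalgebra that is absorption-free. By Lemma~\ref{absorb}, it is $(j+1,3m_j+1)$-consistent. Then apply Lemma~\ref{block}.

The final algebra $\cS$ has one-element lists. So all its certificates give the same valuation $\sigma$, and $[\cS]=\{t_\sigma\}$. Consistency for $J=\{\varepsilon\}$ says that $t_\sigma\in Z_\varepsilon$. By Lemma~\ref{unwind}, $\sigma$ is a solution.
\end{proof}

All lists shrink in the same round. This is why the amount of consistency required does not depend on the size of the sketch.

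\section{Computational Properties}

\subsection{The Intractable Cases}

\begin{theorem}\label{hard}
If $(\phi,\Pi)$ has no idempotent cyclic polymorphism of arity $p$, then $\Upd(\phi,\Pi)$ is NP-complete.
\end{theorem}

\begin{proof}
For membership, guess $\sigma$ and model check the fixed formula in $K^\sigma$.

For hardness, note that there are finitely many idempotent cyclic $p$-ary operations on $D$. For each of them, choose a sketch whose solution set it does not preserve. Let $\Gamma$ consist of these solution sets and the one-element unary relations. By (A4), $\mathrm{CSP}(\Gamma)$ is NP-complete.

Given an instance of $\mathrm{CSP}(\Gamma)$, eliminate the constraints $z=d$ by substituting constants. Instances with conflicting values, or with no constraint left, are trivial. For each remaining constraint, take a copy of the corresponding sketch and replace its parameters by the arguments of the constraint. Form the union of these copies with disjoint sets of states, keeping all their initial states. Its solutions are exactly those of the instance.
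\end{proof}

\subsection{Recognizing the Tractable Cases}

The definition of a polymorphism refers to all sketches. It can nevertheless be checked by one satisfiability test.

\begin{theorem}\label{meta}
Given $\phi$ and $\Pi$, it is decidable whether $(\phi,\Pi)$ has an idempotent cyclic polymorphism of arity $p$. For each fixed $\Pi$ the problem is in EXPTIME. There is a fixed $\Pi$ for which it is EXPTIME-complete, even for CTL formulas.
\end{theorem}

\begin{proof}
We test each candidate operation $f$. For $d_1,\dots,d_p\in D^r$, put $d_{p+1}=f(d_1,\dots,d_p)$. For a label function $\lambda$, call $(\lambda(d_1),\dots,\lambda(d_{p+1}))$ a \emph{label vector}. Define \emph{guard vectors} in the same way.

Take $p+1$ copies of the editable atoms, and new atoms $e_1,\dots,e_{p+1}$. Let $\alpha$ say that the copies spell a label vector, and let $\beta$ say that the $e_i$ spell a guard vector. Obtain $\phi_i$ from $\phi$ by using the $i$th copy of the editable atoms, and by replacing, recursively, $\Diamond\psi$ with $\Diamond(e_i\wedge\Diamond\psi)$ and $\Box\psi$ with $\Box(e_i\to\Box\psi)$. Consider
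\[
\chi_f=\bigl(\nu Y.\,\alpha\wedge\Box(\beta\wedge\Box Y)\bigr)\wedge\phi_1\wedge\dots\wedge\phi_p\wedge\neg\phi_{p+1}.
\]

Suppose that $f$ maps $p$ solutions of a sketch to a non-solution. Record the resulting label vector at each state, and subdivide each guarded transition by a new state recording its guard vector. Then $\chi_f$ holds at some initial state.

Conversely, suppose that $\chi_f$ holds at a state $s$ of a finite model. Make a sketch with initial state $s$. Its states are those reachable from $s$ in an even number of steps, and its guarded transitions are the paths of length two that leave them. Give each state and each transition a function that realizes its vector, with fresh parameters as arguments. The vectors supply $p$ solutions whose image under $f$ is not a solution.

So $f$ is a polymorphism exactly when $\chi_f$ is unsatisfiable. For fixed $\Pi$, the number of candidates is constant and $\chi_f$ has linear size. This proves the upper bounds.

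For the lower bound, let $D=\{0,1\}$. Allow one editable atom $a$, whose truth value is a parameter or a constant, and allow only the guard $1$. Given a CTL formula $\psi$ in which $a$ and $b$ do not occur, put
\[
\phi=\op{EX}(\psi\wedge\op{AG}\op{EX}\top)\wedge\op{EX}(b\wedge a)\wedge\op{EX}(b\wedge\neg a).
\]
If $\psi$ has no total model, all solution sets are empty, and every operation is a polymorphism. Otherwise take a finite total model of $\psi$ in which $a$ and $b$ are false everywhere. Add a new state, make it the only initial state, and let it point to a state satisfying $\psi$ and to three new $b$-states with parameters $z_1,z_2,z_3$. The solutions are the non-constant triples. Every cyclic ternary operation maps $100,010,001$ to a constant triple, so none is a polymorphism.
\end{proof}

\section{Model Update Algorithm}

\subsection{Main Function}

Let $f$ be an idempotent cyclic $p$-ary polymorphism, and keep the notation of Section~4. For lists $B$, let $\mathcal I(B)$ be the following CSP instance. Its variables are the coordinates. A parameter $z$ ranges over $B_z$, and a word $u$ ranges over $\cZ_u$. The constraints are
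\begin{align*}
&\xi_{uw}\subseteq\xi_u &&\text{for all words $uw$ of length at most $k$},\\
&\xi(J)\cap[B]\ne\emptyset &&\text{for all sets $J$ of at most $m_k$ coordinates}.
\end{align*}

\begin{tabbing}
\texttt{00}\quad\=\quad\=\quad\=\kill
algorithm $\mbox{SketchUpdate}(K)$\\
input: a sketch $K$ over $\Pi$\\
output: whether $\Sol_\phi(K)$ is nonempty\\
\texttt{01}\>construct the frame of $K$; \textbf{if} $Z_\varepsilon=\emptyset$ \textbf{then} return \emph{no};\\
\texttt{02}\>set $B_z:=D$ for $z\in X$, and $B_d:=\{d\}$ for each constant $d$;\\
\texttt{03}\>\textbf{repeat}\\
\texttt{04}\>\>\textbf{if} $\mathcal I(B)$ has no solution \textbf{then} return \emph{no};\\
\texttt{05}\>\>simultaneously replace each $B_z$ by $\{\xi_z\mid\xi\text{ solves }\mathcal I(B)\}$;\\
\texttt{06}\>\textbf{until} no list changes;\\
\texttt{07}\>return \emph{yes}.
\end{tabbing}

\begin{theorem}\label{alg}
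Fix $\phi$ and $\Pi$, and suppose that $(\phi,\Pi)$ has an idempotent cyclic polymorphism of arity $p$. Then \mbox{\rm SketchUpdate} decides $\Upd(\phi,\Pi)$ in polynomial time. A solution, if there is one, can also be computed in polynomial time.
\end{theorem}

\begin{proof}
If the lists are subalgebras of $D$, then every constraint of $\mathcal I(B)$ is closed under $f$, by Lemma~\ref{boxes}(2) and (\ref{compat}). The solutions of $\mathcal I(B)$, if there are any, then form an algebra of certificates. So the lists remain subalgebras throughout.

\emph{Correctness.} Let $\sigma$ be a solution of $K$ with $\sigma(z)\in B_z$ for all $z$. Put $\xi_z=\sigma(z)$, $\xi_\varepsilon=Z_\varepsilon$, and $\xi_u=\langle\{t_\sigma\}\rangle_u$ for $u\ne\varepsilon$. Since $\{t_\sigma\}$ is a $w$-box contained in $\xi_u$, Lemma~\ref{boxes}(2) gives $\xi_{uw}\subseteq\xi_u$. Every set $\xi(J)\cap[B]$ contains $t_\sigma$. Hence $\xi$ solves $\mathcal I(B)$. It follows that line \texttt{05} never deletes a value of a solution of $K$, and that the answer \emph{no} is correct.

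If the algorithm answers \emph{yes}, let $\cS$ be the algebra of solutions of the last instance. No list has changed, so $[\cS]=[B]$. Thus $\cS$ is $(k,m_k)$-consistent, and $K$ has a solution by Theorem~\ref{global}.

\emph{Running time.} There are at most $|D||X|+1$ iterations. The numbers $k$ and $m_k$ are constants, and all domains have size at most a constant $c$. So $\mathcal I(B)$ has polynomial size.

Represent the members of $\cZ_u$ by sentences of $\Phi_{|u|}$. To compute the domains, their operations and the constraints, we need to test nonemptiness, inclusions $Z\subseteq Z'$ and $f[Z_1,\dots,Z_p]\subseteq Z'$, and conditions $\xi(J)\cap[B]\ne\emptyset$. Label each vertex $v$ of the frame by $B_{\var(v)}$, and add marks for the boundedly many vertices and parameters involved in the test. The test is then one of finitely many fixed MSO sentences about the unwinding of this graph. By (T2), it takes polynomial time.

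Let $A$ be the product of all algebras on the sets $\{1,\dots,i\}$ with $i\le c$. This is a fixed finite algebra, and each domain of $\mathcal I(B)$ is a homomorphic image of it. If some constraint is empty, the instance has no solution. Otherwise, replacing the constraints by their preimages gives an equivalent instance over subalgebras of powers $A^i$ with $i\le m_k$. By (A3), it can be decided in polynomial time. By idempotence, the same holds after adding a constraint $\xi_z=d$, which is what line \texttt{05} requires.

To find a solution, substitute constants for the parameters one at a time, each time choosing a value for which the sketch remains solvable.
\end{proof}

Theorems~\ref{hard} and~\ref{alg} together prove Theorem~\ref{main}.

\subsection{Discussions}

Unlike the algorithm of Zhang and Ding (2008), SketchUpdate does not recurse on the formula. The example in Section~7.2 shows why: a recursive call may face an NP-complete problem even when the original problem is easy.

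After Lemma~\ref{unwind}, the proof uses only that $Z_\varepsilon$ is defined by a fixed MSO sentence and is closed under $f$. The algorithm therefore applies to constraints given by any fixed parity tree automaton with this closure property, whether or not they are invariant under bisimulation. We make no claim of practical efficiency. The exponent of the polynomial is large, and the sets $\Phi_j$ grow very quickly with $j$.

\section{Two Case Studies}

In both examples $D=\{0,1\}$. We use the clause
\[
C=\neg z_1\vee\neg z_2\vee z_3\vee z_4 ,
\]
which excludes only the tuple $1100$. None of the four Boolean operations of Section~3.2 preserves it. Indeed, $1100$ is the conjunction of $1110$ and $1101$, the disjunction of $1000$ and $0100$, and the majority of $1110$, $1101$ and $0100$. Also, a set of $15$ tuples is not an affine subspace. So the update problem is NP-complete whenever some sketch has $C$ as its solution set.

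\subsection{The Microwave Oven Specification}

Zhang and Ding (2008) update a model of an oven to satisfy $\phi=\op{AG}(\mathit{Start}\to\op{AF}\mathit{Heat})$. One of their updates relabels states, and the other removes a transition. With shared modifications, these two kinds of update fall on opposite sides of the dichotomy.

First let the truth values of $\mathit{Start}$ and $\mathit{Heat}$ be parameters or constants, and keep the transitions fixed. Take the disjunction of three solutions. If $\mathit{Start}$ holds at a reachable state, it holds there in one of the three. That solution has $\mathit{Heat}$ somewhere on every maximal path from the state, and hence so does the disjunction. Thus disjunction is a polymorphism, and the problem is in P.

Now allow a transition to be guarded by a parameter. Take $s_0$ as the initial state, with transitions $s_0\to s_1$ and $s_1\to s_2$ guarded by $z_1$ and $z_2$, and transitions $s_2\to s_3$ and $s_2\to s_4$ guarded by $z_3$ and $z_4$. Let $\mathit{Start}$ hold only at $s_2$, and $\mathit{Heat}$ only at $s_3$ and $s_4$. The solution set is $C$, so the problem is NP-complete.

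\subsection{A Recovery Specification}

Let the truth values of $a,b,c$ be parameters or constants, and keep the transitions fixed. The formula
\[
\psi=\op{EF}\op{AG}(a\oplus b\oplus c)
\]
says that the system can reach a point from which a parity check always succeeds. Take an initial state with values $(0,0,0)$ and four successors. Give the successors self-loops and the values $(z_1,1,0)$, $(z_2,1,0)$, $(z_3,0,0)$ and $(z_4,0,0)$. The solution set is $C$, so updating for $\psi$ is NP-complete.

The stronger formula $\op{AG}\psi$ holds in a finite model exactly when $a\oplus b\oplus c$ holds throughout every reachable bottom strongly connected component. This condition is preserved by the sum of three valuations modulo $2$. Hence updating for $\op{AG}\psi$ is in P, although updating for its subformula $\psi$ is NP-complete.

\section{Optimizing Update Results}

Let $\sigma_0$ be the valuation that describes the original model $M=K^{\sigma_0}$. We now ask for a solution close to $\sigma_0$, first by inclusion and then by cost.

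For models with the same states, the ordering of Zhang and Ding (2008) reads as follows. We have $M_1\le_MM_2$ if (i) the sets of added transitions, removed transitions and relabeled states of $M_1$ are contained in those of $M_2$, and (ii) if the relabeled states are the same, then at each of them every atom changed in $M_1$ is changed in $M_2$.

Call $K$ a \emph{switch sketch} if $D=\{0,1\}$, each ordered pair of states has at most one guarded transition, and the value of each guard, and of each atom at each state, is a constant, a parameter or a negated parameter. In the last two cases the parameter \emph{controls} that guard or atom.

\begin{theorem}\label{adm}
Fix $\phi$ and $\Pi$ with an idempotent cyclic polymorphism of arity $p$. Given a solvable sketch $K$ and a valuation $\sigma_0$, one can compute in polynomial time a solution whose set of changed parameters is minimal under inclusion. If $K$ is a switch sketch, one can also compute in polynomial time a solution $\sigma$ such that $K^\sigma$ is $\le_M$-minimal among the models $K^\tau$ that satisfy $\phi$.
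\end{theorem}

\begin{proof}
Say that a valuation \emph{keeps} a set of parameters if it agrees with $\sigma_0$ on that set. Process a list $F_1,\dots,F_n$ of such sets in order. For each $F_i$, substitute the values of $\sigma_0$ for its parameters if the sketch then remains solvable. Finally, compute a solution $\sigma$. By Theorem~\ref{alg}, this takes polynomial time.

For every $h\le n$, no solution keeps a strictly larger subfamily of $F_1,\dots,F_h$ than $\sigma$ does. Otherwise an additional set kept by that solution would have been accepted at its turn. Listing all singletons proves the first claim.

For a switch sketch, start the list with one set for each state, consisting of the parameters that control its atoms, and with the singletons of the parameters that control guards. Continue with the singletons of all controlling parameters. Let $\tau$ be a solution with $K^\tau\le_MK^\sigma$. By (i), $\tau$ keeps every set in the first part of the list that $\sigma$ keeps. So the two keep the same sets there, and they relabel the same states. By (ii), $\tau$ then keeps every set in the whole list that $\sigma$ keeps, so they keep the same sets throughout. Since $D=\{0,1\}$, they agree on all controlling parameters, and $K^\tau=K^\sigma$.
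\end{proof}

In the \emph{minimum-cost} version of an update problem or a CSP, the input also gives a nonnegative rational cost for assigning each value to each parameter or variable. The task is to find a solution of least total cost, or to report that there is none. We use a theorem of Takhanov (2010); see also Kolmogorov and \v{Z}ivn\'y (2013). For each finite set of relations on $D$, the minimum-cost CSP is polynomial or NP-hard. Moreover, any set of relations on $D$ that is preserved by no majority operation has a finite subset for which the minimum-cost CSP is NP-hard. Here a majority operation is one satisfying $g(a,a,b)=g(a,b,a)=g(b,a,a)=a$.

\begin{theorem}\label{cost}
For every fixed $\mu$-calculus formula $\phi$ and policy $\Pi$, the minimum-cost version of $\Upd(\phi,\Pi)$ is solvable in polynomial time or is NP-hard.
\end{theorem}

\begin{proof}
Let $\Gamma$ consist of all solution sets $\Sol_\phi(K)$ and all their projections. For finite $\Gamma_0\subseteq\Gamma$, the minimum-cost CSP over $\Gamma_0$ reduces to minimum-cost update. The reduction is that of Theorem~\ref{hard}, with fresh parameters of cost zero for the coordinates that were projected away. So minimum-cost update is NP-hard unless a majority operation preserves $\Gamma$.

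Suppose that a majority operation preserves $\Gamma$. By the cyclic term theorem of Barto and Kozik (2012), it generates an idempotent cyclic operation of every prime arity greater than $|D|$. So Theorem~\ref{alg} applies. By substituting constants, we can compute all unary and binary projections of $\Sol_\phi(K)$ in polynomial time. A relation preserved by a majority operation is the conjunction of these projections (Baker \& Pixley, 1975).

Minimum-cost update is therefore polynomial-time equivalent to the minimum-cost CSP over the finite set of unary and binary relations in $\Gamma$. By Takhanov's theorem, that problem is polynomial or NP-hard.
\end{proof}

\section{Concluding Remarks}

We have classified model update with shared finite-domain modifications for every fixed $\mu$-calculus specification and finite policy. Unless P${}={}$NP, an efficient updater exists exactly when correct updates can be merged by an idempotent cyclic operation, and this condition can be tested effectively. Two questions remain.

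\begin{itemize}
\item[-] \emph{Updates without sharing.} Our algorithm covers sketches in which no parameter occurs twice, but our hardness proof does not. A classification of that case would have to account for difficult graph problems. For example, give each vertex of a directed graph its own parameters for atoms $a$ and $b$, and add an initial state that points to all vertices and has $b$ false. The formula
\[
\op{EX}b\wedge\op{AG}\bigl((b\wedge a\to\op{EX}(b\wedge\neg a))\wedge(b\wedge\neg a\to\op{EX}(b\wedge a))\bigr)
\]
has a solution exactly when the graph has a cycle of even length. That this is decidable in polynomial time is a deep theorem (Robertson, Seymour, \& Thomas, 1999).

\item[-] \emph{Smaller certificates.} Our boxes are nested to depth $|D|-1$. We do not know whether a depth independent of $D$ is enough. A positive answer would be a step towards an updater that can be used together with existing model checkers.
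\end{itemize}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Attie, P. C., Dak Al Bab, K., \& Sakr, M. (2018). Model and program repair via SAT solving. \emph{ACM Trans. Embedded Computing Systems, 17}(2).
\item Baker, K. A., \& Pixley, A. F. (1975). Polynomial interpolation and the Chinese remainder theorem for algebraic systems. \emph{Mathematische Zeitschrift, 143}.
\item Barto, L., \& Kozik, M. (2012). Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. \emph{Logical Methods in Computer Science, 8}(1).
\item Barto, L., Kozik, M., \& Stanovsk\'y, D. (2015). Mal'tsev conditions, lack of absorption, and solvability. \emph{Algebra Universalis, 74}.
\item Bonakdarpour, B., Ebnenasir, A., \& Kulkarni, S. S. (2009). Complexity results in revising UNITY programs. \emph{ACM Trans. Autonomous and Adaptive Systems, 4}(1).
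\item Buccafurri, F., Eiter, T., Gottlob, G., \& Leone, N. (1999). Enhancing model checking in verification by AI techniques. \emph{Artificial Intelligence, 112}.
\item Bulatov, A. A. (2017). A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS 2017}.
\item Bulatov, A., Gong, X., Khoussainov, B., \& Wang, X. (2026). Automatic constraint satisfaction problem. arXiv:2604.19266.
\item Bulatov, A., Jeavons, P., \& Krokhin, A. (2005). Classifying the complexity of constraints using finite algebras. \emph{SIAM J. Computing, 34}(3).
\item Classen, A., Cordy, M., Schobbens, P.-Y., Heymans, P., Legay, A., \& Raskin, J.-F. (2013). Featured transition systems: Foundations for verifying variability-intensive systems and their application to LTL model checking. \emph{IEEE Trans. Software Engineering, 39}(8).
\item Conway, J. H. (1971). \emph{Regular Algebra and Finite Machines}. Chapman and Hall.
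\item Dimovski, A. S. (2021). Model sketching by abstraction refinement for lifted model checking. arXiv:2112.11546.
\item Emerson, E. A. (1990). Temporal and modal logic. In \emph{Handbook of Theoretical Computer Science}, Vol. B. Elsevier.
\item Emerson, E. A., \& Jutla, C. S. (1999). The complexity of tree automata and logics of programs. \emph{SIAM J. Computing, 29}(1).
\item Hobby, D., \& McKenzie, R. (1988). \emph{The Structure of Finite Algebras}. American Mathematical Society.
\item Jobstmann, B., Griesmayer, A., \& Bloem, R. (2005). Program repair as a game. In \emph{Proc. CAV 2005}.
\item Kolmogorov, V., \& \v{Z}ivn\'y, S. (2013). The complexity of conservative valued CSPs. \emph{J. ACM, 60}(2).
\item Kozen, D. (1983). Results on the propositional $\mu$-calculus. \emph{Theoretical Computer Science, 27}.
\item Rabin, M. O. (1969). Decidability of second-order theories and automata on infinite trees. \emph{Trans. American Mathematical Society, 141}.
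\item Robertson, N., Seymour, P. D., \& Thomas, R. (1999). Permanents, Pfaffian orientations, and even directed circuits. \emph{Annals of Mathematics, 150}.
\item Takhanov, R. (2010). A dichotomy theorem for the general minimum cost homomorphism problem. In \emph{Proc. STACS 2010}.
\item Thomas, W. (1997). Languages, automata, and logic. In \emph{Handbook of Formal Languages}, Vol. 3. Springer.
\item Zhang, Y., \& Ding, Y. (2008). CTL model update for system modifications. \emph{J. Artificial Intelligence Research, 31}, 113--155. arXiv:1111.0054.
\item Zhuk, D. (2020). A proof of the CSP dichotomy conjecture. \emph{J. ACM, 67}(5).
\end{list}

\end{document}
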